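# Proximal Methods Made Explicit: Inheriting Every Quadratic Guarantee with Two Gradient Calls per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cevher, Piliouras, Sim and Skoulakis implement the Proximal Point method for smooth min-max problems with a logarithmic number of gradient calls per step. We show that the logarithm is necessary for following the iterates, but not for inheriting the guarantees of this or any other proximal method. Suppose that a method with fixed coefficients makes $T$ proximal steps of size $1/2L$ and satisfies a quadratic guarantee on all monotone problems. We construct a first-order method that satisfies the same guarantee, with the same constants, using $2T$ gradient calls. A step of arbitrary size $\gamma$ costs $2\lceil 2\gamma L\rceil$ calls. The transfer extends non-constructively to all deterministic adaptive methods. It also extends to splitting methods for any number of operators, with a loss that can be made arbitrarily small.

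## 1 Introduction

Let $f$ be a convex/concave function on a closed convex set $\mathcal D=\mathcal D_1\times\mathcal D_2$, and suppose that $F=(\nabla_xf,-\nabla_yf)$ is $L$-Lipschitz. The model algorithm for
$$\min_{x\in\mathcal D_1}\max_{y\in\mathcal D_2}f(x,y)$$
is the *Proximal Point method* [20],
$$z_{t+1}=[z_t-\gamma F(z_{t+1})]_{\mathcal D}.\tag{PP}$$
Relaxed, inertial and anchored methods are built from the same step, as are Douglas–Rachford splitting and its relatives. Their analyses are often short and exactly tight. However, the step is implicit, so a gradient oracle cannot execute it.

Cevher et al. [5] point out that the analyses of explicit methods such as Extra-Gradient do not actually pass through the analysis of (PP). Following Nemirovski [18], they solve the implicit equation to accuracy $1/\mathrm{poly}(T)$ by iterating a contraction, and then propagate the errors. This reuses the proximal proof at the price of $\Theta(\log T)$ gradient calls per step. Removing the logarithm has required a separately designed algorithm and proof for each family of proximal methods. We ask whether there is a reduction that works for all of them and loses nothing.

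### Our Contributions and Techniques

We give such a reduction. Instead of making the errors small, we make them *monotone*.

An inexact proximal step produces an exact operator value $g_t$ at a point that is misplaced by some vector $e_t$. A proof about a proximal method adds up monotonicity inequalities with weights $\lambda_{st}\ge0$, and the errors change this sum by
$$\sum_{s<t}\lambda_{st}\langle g_t-g_s,e_t-e_s\rangle .$$
Gaussian elimination, run backwards in time, rewrites the change as $\sum_td_t\langle g_t-\bar g_t,e_t-\bar e_t\rangle$. Here $d_t\ge0$, and $\bar g_t,\bar e_t$ are averages over the past. These averages are known before step $t$, and one suitably shifted extra-gradient step makes the $t$-th term nonnegative. The errors can then only strengthen the proof.

**Remark 1.1.** The reduction applies to quadratic guarantees (Definition 2.2) that hold for all monotone operators in every dimension. These include the usual time-average, last-iterate and distance bounds. The explicit method depends on the guarantee being transferred, and it may store all past iterates. We count gradient calls only.

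### Our Results

- In Section 4 we transfer every quadratic guarantee of every fixed-step proximal method, with no loss. The result covers constraints, arbitrary step sizes and strong monotonicity.
- In Section 5 we prove the transfer for arbitrary deterministic adaptive methods, which need not have a proof of the above form.
- In Section 6 we treat all fixed-step splitting methods. With $\mathcal O(1+\gamma L_i/\eta)$ gradient calls per proximal step on the $i$-th operator, bounds on norms deteriorate by a factor of at most $1+\eta$.
- In Section 7 we show that computing $T$ iterates of (PP) to accuracy $\epsilon\le 1/\mathrm{poly}(T)$ requires $\Omega(T\log(1/\epsilon))$ gradient calls. Thus the method of [5] is optimal for that task among deterministic methods.

### Further Related Work

**Inexact Proximal Steps.** Rockafellar [20] allows summable errors in (PP). Solodov and Svaiter [22] allow relative errors, with rates given in [17]; see also [16]. Eckstein and Yao [10] allow relative errors in Douglas–Rachford splitting. Inexact Halpern iterations with a logarithmic overhead appear in [7, 1]. The closest recent work is that of Jiang and Yoon [12], whose relative-error framework preserves the guarantee of the anchored proximal point method. Each of these results concerns a particular family of outer methods.

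**Explicit Counterparts.** Extra-gradient versions of individual accelerated proximal methods were found in [24, 14, 4, 23, 25]. Our inner routine, Algorithm 1, is the Fast Extragradient method of Lee and Kim [14], in the composite form of [4]. Lemma 3.1 is essentially their potential argument.

**Certificates.** Lemma 3.2 is the standard duality of performance estimation [9, 21]. Drori and Taylor [8] use certificates to turn a subspace-search method into a fixed-step one. Certificates are also used to design inexact proximal methods in [2], and to extend smooth methods to composite problems in [3]. To our knowledge, no transfer theorem covering all proximal methods was known.

## 2 Preliminaries

Norms are Euclidean. We write $[\cdot]_{\mathcal D}$ for the projection onto $\mathcal D\subseteq\mathbb R^n$ and $N_{\mathcal D}$ for its normal cone.

A pair $(p,a)$ with $a\in A(p)$ is a *graph point* of the set-valued operator $A$. For $\mu\ge0$, the operator is *$\mu$-monotone* if $\langle a-a',p-p'\rangle\ge\mu\|p-p'\|^2$ for any two graph points. We use two classical facts:

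1. Every $\mu$-monotone set of pairs extends to a maximal $\mu$-monotone operator.
2. If $A$ is maximal, then for all $u$ and $\gamma>0$ exactly one graph point satisfies $p+\gamma a=u$ (Minty's theorem).

Finding the graph point in the second fact is a *proximal step* of size $\gamma$ at $u$.

Our first-order methods work with $A=F+N_{\mathcal D}$, where $F$ is $\mu$-monotone and $L$-Lipschitz on $\mathcal D$. For $v\notin\mathcal D$ we let $F(v)$ mean $F([v]_{\mathcal D})$. Thus $F$ is $L$-Lipschitz everywhere, and all gradient calls are made at feasible points.

**Definition 2.1 (Proximal method).** Starting from $z_0$, a proximal method makes steps of sizes $\gamma_1,\dots,\gamma_T$ at points $u_1,\dots,u_T$. It receives graph points $(p_t,a_t)$ and outputs a point $\hat z$. It is *fixed-step* if
$$u_t=z_0+\sum_{s<t}c_{ts}a_s,\qquad \hat z=z_0+\sum_sc_sa_s,$$
where the real numbers $\gamma_t,c_{ts},c_s$ are fixed in advance.

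Given a comparison point $z$, put $(p_0,a_0)=(z,0)$ and
$$C_{st}=\langle a_t-a_s,p_t-p_s\rangle-\mu\|p_t-p_s\|^2,\qquad 0\le s<t\le T.$$
A *quadratic form* in several vectors means a linear combination of their inner products.

**Definition 2.2 (Quadratic guarantee).** A quadratic guarantee is an inequality
$$\Phi:=Q(z_0-z,\hat z-z,a_1,\dots,a_T)+\sum_t\theta_tC_{0t}\le0,$$
where $Q$ is any quadratic form and $\theta_t\ge0$. It is asserted either for every point $z$, or for every zero $z$ of $A$.

When $\mu>0$ we require $Q=Q_0(z_0-z,\hat z-z)+\sum_t\kappa_t\|a_t\|^2$ with $\kappa_t\ge0$. When $\mu=0$ we set $\kappa_t=0$. A guarantee is *valid* for a proximal method if it holds on every maximal $\mu$-monotone operator, in every finite dimension.

The inequality involves only $T$ graph points and an output, so it also makes sense for a first-order method that produces these. Last-iterate bounds have the form $\|a_T\|^2\le\alpha\|z_0-z\|^2$. The terms $C_{0t}$ express time-average bounds: for $\mu=0$, $p_t=(x_t,y_t)$ and $z=(x,y)\in\mathcal D$,
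$$f(x_t,y)-f(x,y_t)\le\langle F(p_t),p_t-z\rangle\le C_{0t}.$$

## 3 Replacing the Proximal Step by One Inequality

A proximal step of size $\delta$ at $v$ returns a graph point $(w,\xi)$ with $v-w=\delta\xi$. We will need only
$$\langle\xi,v-w\rangle\ge\delta\|\xi\|^2.\tag{1}$$
We call a graph point satisfying (1) a *cut of depth $\delta$ at $v$*. The following routine finds one for any operator $B(w)=A(w)+\sigma w-c$, with $\sigma\ge0$ and $c\in\mathbb R^n$.

> **Algorithm 1:** $\mathrm{Cut}(B,v,\delta,k)$
>
> Set $\tau=2\delta/k$, $w_0=v$, $\xi_0=0$. For $j=1,\dots,k$, with $\nu=(j-1)/j$:
>
> 1. $y_j=v+\nu(w_{j-1}-v-\tau\xi_{j-1})$
> 2. $w_j=\big[\big(y_j+\tau(\nu\xi_{j-1}+c-F(y_j))\big)/(1+\tau\sigma)\big]_{\mathcal D}$
> 3. $\xi_j=\nu\xi_{j-1}+(y_j-w_j)/\tau+F(w_j)-F(y_j)$
>
> Return $(w_k,\xi_k)$.

It makes $2k$ gradient calls, and its output is continuous in $(v,c)$.

**Lemma 3.1.** If $B$ is monotone and $k\ge2\delta L$, the output is a graph point of $B$ satisfying (1). If $k>2\delta L$, equality in (1) forces the output to be $(v,0)$.

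*Proof.* The optimality condition of the projection gives $\xi_j\in B(w_j)$. Translate so that $v=0$, and let $\Delta=\xi_j-\nu\xi_{j-1}$. By Step 3, $\|\tau\Delta-(y_j-w_j)\|\le\tau L\|y_j-w_j\|$. Squaring gives
$$\langle\Delta,y_j-w_j\rangle\ge\frac\tau2\|\Delta\|^2+s_j,\qquad s_j:=\frac{1-\tau^2L^2}{2\tau}\|y_j-w_j\|^2\ge0.$$
Substituting Step 1, we get
$$\langle\Delta,\nu w_{j-1}-w_j\rangle\ge\frac\tau2\big(\|\xi_j\|^2-\nu^2\|\xi_{j-1}\|^2\big)+s_j.$$
The left side equals
$$-\nu\langle\xi_j-\xi_{j-1},w_j-w_{j-1}\rangle-(1-\nu)\langle\xi_j,w_j\rangle+\nu(1-\nu)\langle\xi_{j-1},w_{j-1}\rangle .$$
Its first term vanishes for $j=1$, and is nonpositive for $j\ge2$ by monotonicity. Multiplying by $j^2$ gives
$$P_j\ge P_{j-1}+j^2s_j,\qquad\text{where } P_j:=-j\langle\xi_j,w_j\rangle-\frac\tau2j^2\|\xi_j\|^2.$$
Since $P_0=0$ and $\tau k/2=\delta$, this proves (1).

If $\tau L<1$ and $P_k=0$, then $w_j=y_j$ for every $j$. Induction then gives $\xi_j=0$ and $w_j=v$. ∎

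### 3.1 Certificates and Their Elimination

**Lemma 3.2.** Let $\Phi,C_1,\dots,C_N$ be quadratic forms in $x_1,\dots,x_\ell$. Suppose that in every dimension $C_1,\dots,C_N\ge0$ implies $\Phi\le0$. Then for every $\epsilon>0$ there are $\lambda_j\ge0$ such that, for all vectors,
$$\Phi+\sum_j\lambda_jC_j\le\epsilon\sum_i\|x_i\|^2.$$

*Proof.* The forms are linear in the Gram matrix. Their joint values on positive semidefinite matrices of trace one form a compact convex set, which is disjoint from $[\epsilon,\infty)\times\mathbb R_+^N$. Strict separation gives $\lambda_0,\dots,\lambda_N\ge0$ with $\lambda_0\Phi+\sum_{j\ge1}\lambda_jC_j<\lambda_0\epsilon$ on that set.

If $\lambda_0>0$, divide by it. Otherwise $\sum_{j\ge1}\lambda_jC_j$ is negative on a compact set, and a large multiple of the weights works. Homogeneity finishes the proof. ∎

For a probability vector $\pi$, let $\bar x=\sum_s\pi_sx_s$ and $\bar y=\sum_s\pi_sy_s$. Expanding both sides shows that
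$$\sum_s\pi_s\langle x-x_s,y-y_s\rangle=\langle x-\bar x,y-\bar y\rangle+\sum_{r<s}\pi_r\pi_s\langle x_s-x_r,y_s-y_r\rangle.\tag{2}$$
This is the star–mesh transformation of electrical networks. Iterating it gives the Cholesky factorization of a graph Laplacian.

**Lemma 3.3.** Given $\lambda_{st}\ge0$ for $0\le s<t\le T$, there are $d_t\ge0$ and probability vectors $\pi_t$ on $\{0,\dots,t-1\}$ such that, for all sequences of vectors,
$$\sum_{s<t}\lambda_{st}\langle x_t-x_s,y_t-y_s\rangle=\sum_{t=1}^Td_t\Big\langle x_t-\sum_{s<t}\pi_{ts}x_s,\;y_t-\sum_{s<t}\pi_{ts}y_s\Big\rangle .$$

*Proof.* Let $d_T=\sum_s\lambda_{sT}$ and $\pi_{Ts}=\lambda_{sT}/d_T$, with $\pi_T$ arbitrary if $d_T=0$. Apply (2) to the terms containing the index $T$. What remains is a sum of the same kind on $\{0,\dots,T-1\}$, with weights $\lambda_{rs}+d_T\pi_{Tr}\pi_{Ts}\ge0$. Conclude by induction. ∎

## 4 Transfer for Fixed-Step Methods

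**Theorem 4.1.** Let $\Phi\le0$ be a valid guarantee of a fixed-step proximal method. There are probability vectors $\pi_1,\dots,\pi_T$, independent of $F$, $\mathcal D$, $L$ and $z_0$, with the following property. On every $\mu$-monotone $L$-Lipschitz problem, Algorithm 2 with $k_t=\lceil2\gamma_tL\rceil$ produces graph points $(w_t,g_t)$ and an output $\hat z$ that satisfy the same guarantee. It makes $\sum_t2\lceil2\gamma_tL\rceil$ gradient calls.

> **Algorithm 2:** Explicit version of a proximal method
>
> Set $g_0=e_0=0$. For $t=1,\dots,T$:
>
> 1. Obtain $u_t$ from the proximal method, given $a_1,\dots,a_{t-1}$.
> 2. $\bar g_t=\sum_{s<t}\pi_{ts}g_s$ and $\bar e_t=\sum_{s<t}\pi_{ts}e_s$
> 3. $v_t=u_t-\gamma_t\bar g_t-(1+2\gamma_t\mu)\bar e_t$
> 4. $(w_t,\xi_t)=\mathrm{Cut}(A-\bar g_t,v_t,\gamma_t,k_t)$ and $g_t=\bar g_t+\xi_t$
> 5. $e_t=(u_t-w_t-\gamma_tg_t)/(1+2\gamma_t\mu)$
> 6. Report $(p_t,a_t)=(w_t+e_t,\;g_t+2\mu e_t)$ to the proximal method.
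>
> Return the pairs $(w_t,g_t)$ and the output $\hat z$ of the proximal method.

The pairs $(w_t,g_t)$ are *true* graph points of $A$. The reported pairs $(p_t,a_t)$ are *virtual*: they satisfy $p_t+\gamma_ta_t=u_t$, but need not lie on the graph. Superscripts indicate which pairs are inserted into $C_{st}$ and $\Phi$. Both versions use the pair $(z,0)$ at index $0$ and the same $\hat z$.

The theorem rests on the following properties of a single step.

**Lemma 4.2.** For any probability vectors $\pi_t$ and any $k_t\ge2\gamma_tL$,
$$\langle g_t-\bar g_t,e_t-\bar e_t\rangle\ge0.\tag{3}$$
If $k_t>2\gamma_tL$, equality forces $(g_t,e_t)=(\bar g_t,\bar e_t)$. Moreover, for every $z$, with $\omega_t:=\theta_t+4\mu\kappa_t$,
$$C_{st}^{\rm virt}\ge C_{st}^{\rm true}+\langle g_t-g_s,e_t-e_s\rangle,\qquad \Phi^{\rm virt}\ge\Phi^{\rm true}+\sum_t\omega_t\langle g_t,e_t\rangle.\tag{4}$$

*Proof.* Steps 3–5 give $(1+2\gamma_t\mu)(e_t-\bar e_t)=v_t-w_t-\gamma_t\xi_t$. Hence (3) and its equality case follow from Lemma 3.1.

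For any vectors $w,g,e$,
$$\langle g+2\mu e,w+e\rangle-\mu\|w+e\|^2=\langle g,w\rangle-\mu\|w\|^2+\langle g,e\rangle+\mu\|e\|^2.$$
Applying this to differences gives the first part of (4). The second part follows from the case $s=0$, together with two observations. If $\mu=0$, then $a_t=g_t$ and $Q$ is unchanged. If $\mu>0$, then $\|a_t\|^2\ge\|g_t\|^2+4\mu\langle g_t,e_t\rangle$. ∎

*Proof of Theorem 4.1.* Substitute $p_t=u_t-\gamma_ta_t$ and the formulas for $u_t$ and $\hat z$. Then $\Phi$ and the $C_{st}$ become quadratic forms in the free vectors $z_0-z,a_1,\dots,a_T$.

Let $\mathcal E$ contain the pairs $(s,t)$ with $1\le s<t$. If the guarantee is asserted for zeros, let it also contain the pairs $(0,t)$. Suppose that $C_{st}\ge0$ on $\mathcal E$. Then the pairs involved extend to a maximal $\mu$-monotone operator. By uniqueness of proximal steps, the method receives exactly the answers $(p_t,a_t)$ on this operator, so $\Phi\le0$.

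Lemma 3.2 therefore gives weights $\lambda_{st}\ge0$, supported on $\mathcal E$, such that
$$\Phi+\sum_{s<t}\lambda_{st}C_{st}\le\epsilon\Big(\|z_0-z\|^2+\sum_t\|a_t\|^2\Big)\tag{5}$$
for all vectors. Let $\lambda'$ be obtained by adding $\omega_t$ to each $\lambda_{0t}$. Apply Lemma 3.3 to $\lambda'$, and run Algorithm 2 with the resulting $\pi$.

The virtual pairs satisfy (5), and $C_{st}^{\rm true}\ge0$ on $\mathcal E$. By (4) and (3), the left side of (5) is at least
$$\Phi^{\rm true}+\sum_{s<t}\lambda'_{st}\langle g_t-g_s,e_t-e_s\rangle=\Phi^{\rm true}+\sum_td_t\langle g_t-\bar g_t,e_t-\bar e_t\rangle\ge\Phi^{\rm true}.$$

It remains to remove $\epsilon$. The vectors $\pi$ lie in a compact set, so they converge along some sequence $\epsilon\to0$. This sequence does not depend on the problem. On a fixed problem, every vector computed by Algorithm 2 is continuous in $\pi$. Hence the right side of (5) tends to zero, and $\Phi^{\rm true}\le0$ for the limiting $\pi$. ∎

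When a proof supplies (5) with $\epsilon=0$, no limit is needed, and one Gaussian elimination computes $\pi$.

**Examples.** Take $\gamma=1/2L$, so that $T$ steps cost $2T$ gradient calls. Let $R$ be the distance from $z_0$ to a solution.

- (PP) satisfies $\sum_t\langle a_t,p_t-z\rangle\le\|z_0-z\|^2/2\gamma$. Hence the average $(\bar x,\bar y)$ of the $w_t$ satisfies $f(\bar x,y)-f(x,\bar y)\le L\|z_0-z\|^2/T$ for all $z=(x,y)\in\mathcal D$.
- Every fixed-step method with $\|a_T\|\le R/\gamma T$, including those of [13, 15, 23], has an explicit constrained version with $\|g_T\|\le2LR/T$. This is the constant obtained by dedicated analyses in [14, 4, 23].
- Park and Ryu [19] give a fixed-step method with $\|a_T\|\le R/\big(\gamma\sum_{j=0}^{T-1}(1+2\gamma\mu)^j\big)$. For $\mu>0$, its explicit constrained version satisfies $\|g_T\|\le2\mu R/\big((1+\mu/L)^T-1\big)$.

**Remark 4.3.** A cost linear in $\gamma L$ is necessary. One proximal step gives $\|a_1\|\le R/\gamma$, whereas deterministic methods with $N$ gradient calls have worst-case residual $\Omega(LR/N)$ [24].

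**Remark 4.4.** The proof uses only monotonicity and a continuous routine for cuts, so it reaches some non-monotone problems. Let $F$ be $L$-Lipschitz, and suppose that $\langle g-g',w-w'\rangle\ge-\rho\|g-g'\|^2$ on the graph of $A$, where $0\le\rho<1/L$. The pairs $(w+\rho g,g)$ form a monotone operator $A'$ with the same zeros. A cut of depth $\gamma$ for $A'-c$ at $v+\rho c$ is the same as a cut of depth $\gamma+\rho$ for $A-c$ at $v$.

Take $\gamma=(1-\rho L)/2L$ and $1/\delta=1/(\gamma+\rho)-L$. Apply Lemma 3.1 with depth $\delta$ to the monotone operator $A(w)-c+L(w-v)$. Then $g-c=\xi+L(v-w)$, and Cauchy–Schwarz gives the required cut:
$$\|g-c\|^2\le(1/\delta+L)\big(\delta\|\xi\|^2+L\|v-w\|^2\big)\le\frac{\langle g-c,v-w\rangle}{\gamma+\rho}.$$
Transferring the bound $R/\gamma T$ now gives residual $\epsilon\le LR$ with $\mathcal O\big(LR/((1-\rho L)^2\epsilon)\big)$ calls. This is the bound of [1] without its logarithm.

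## 5 Transfer for Adaptive Methods

An *adaptive* proximal method chooses $u_t$, $\gamma_t$ and $\hat z$ as arbitrary deterministic functions of the history. It may also end by selecting its guarantee from a fixed family $\mathfrak F$, for instance by choosing its best iterate or its averaging weights. The members of $\mathfrak F$ are either all asserted for every point or all asserted for zeros.

**Theorem 5.1.** Suppose that on every maximal $\mu$-monotone operator on $\mathbb R^{2T+2}$, an adaptive method with $T$ steps satisfies the guarantee it selects, and
$$\sum_t\big(2\lfloor2\gamma_tL\rfloor+2\big)\le K.$$
Then for every $n$, $\mathcal D$ and $z_0$ there is a deterministic first-order method with the following property. On every $\mu$-monotone $L$-Lipschitz problem, it makes at most $K$ gradient calls and returns $T$ graph points, an output, and a member of $\mathfrak F$ that they satisfy. In particular, $2T$ calls suffice if all steps are smaller than $1/2L$.

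There is no certificate from which to read off $\pi$. Instead, we take an adversary that defeats all first-order methods and mix its responses to different choices of $\pi$. The mixture will be an exact monotone operator that defeats the proximal method. The separation step resembles the extension argument of Debrunner and Flor [6].

*Proof.* Translate so that $z_0=0$. Extend the rules of the proximal method arbitrarily to all histories.

**The game.** In round $t$, a solver names $(\bar g_t,v_t,\gamma_t)$. An opponent supplies the gradient values requested by $\mathrm{Cut}(A-\bar g_t,v_t,\gamma_t,k_t)$, where $k_t=\lfloor2\gamma_tL\rfloor+1$. All values supplied so far must agree with some $\mu$-monotone $L$-Lipschitz $F$.

After $T$ rounds the solver names $\hat z$ and $\Phi\in\mathfrak F$. The opponent wins if more than $K$ calls were made. It also wins if it can name a consistent $F$ and a point $z$ with $\Phi^{\rm true}>0$, where $z$ must be a zero if the guarantees concern zeros.

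The game has finite length and perfect information, so by backward induction one player has a winning strategy. A winning strategy for the solver is the desired method. Suppose, for a contradiction, that the opponent has one.

**A mixture of plays.** We maintain a finite set $\Omega$ of plays against this strategy, each with a positive probability. The vectors of Algorithm 2 become elements of $L^2(\Omega;\mathbb R^n)$, with inner product $\mathbb E\langle\cdot,\cdot\rangle$. Splitting a play into weighted copies preserves these inner products.

We run the proximal method in $\mathbb R^{2T+2}$. We identify the span of its queries and answers isometrically with a subspace of $L^2(\Omega;\mathbb R^n)$, and extend this identification in two ways.

- If the method names a vector outside the current span, split every play into two equally likely copies. Identify the new orthogonal unit direction with a fixed unit vector of $\mathbb R^n$, taken with opposite signs on the two copies. This is orthogonal to all earlier random vectors.
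- If we produce a random vector outside the current subspace, identify its new orthogonal direction with an unused direction of $\mathbb R^{2T+2}$.

Only $u_1,a_1,\dots,u_T,a_T,\hat z,z$ will be added, so the dimension suffices. Our invariant is that, for all completed indices $r,s\ge0$,
$$E_{rs}:=\mathbb E\langle g_s-g_r,e_s-e_r\rangle\ge0.\tag{6}$$

**One round.** The method names $u_t$ and $\gamma_t$. For a probability vector $\pi$ on $\{0,\dots,t-1\}$, consider executing Steps 2–5 of Algorithm 2 with weights $\pi$ in every play. The opponent's strategy determines random vectors $g^\pi,e^\pi$. Define $x^\pi\in\mathbb R^t$ by
$$x^\pi_s=\mathbb E\langle g^\pi-g_s,e^\pi-e_s\rangle,\qquad 0\le s<t.$$
By (2),
$$\langle\pi,x^\pi\rangle=\mathbb E\langle g^\pi-\bar g_t,e^\pi-\bar e_t\rangle+\sum_{r<s}\pi_r\pi_sE_{rs}.$$
Both terms are nonnegative, by (3) and (6). If both vanish, Lemma 4.2 gives $(g^\pi,e^\pi)=(\bar g_t,\bar e_t)$ in every play. Applying (2) with $(x,y)=(g_s,e_s)$ then gives $x_s^\pi=\sum_r\pi_rE_{rs}\ge0$. Thus for every $\pi$,
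$$\langle\pi,x^\pi\rangle>0\quad\text{or}\quad x^\pi\in\mathbb R_+^t.\tag{7}$$

It follows that the convex hull of the vectors $x^\pi$ meets $\mathbb R_+^t$. Otherwise, separation would give a probability vector $\pi$ with $\langle\pi,x\rangle\le0$ on the whole hull, and both alternatives in (7) would fail.

Choose a finite convex combination of the $x^\pi$ that lies in $\mathbb R_+^t$. Split every play according to its weights, and use the corresponding $\pi$ in each copy. This extends (6) to the index $t$. Report the resulting virtual pair $(p_t,a_t)$ to the method.

**The contradiction.** By (4) and (6), the reported pairs are $\mu$-monotone. They therefore form a run on a maximal $\mu$-monotone operator, so $\sum_t2k_t\le K$.

Let the solver name the method's $\hat z$ and $\Phi$ in each play. Since the opponent wins, it names $F$ and $z$ with $\Phi^{\rm true}>0$ in every play. Identify the random vector $z$ with a point of $\mathbb R^{2T+2}$. If the guarantees concern zeros, (4) and (6) show that the reported pairs remain $\mu$-monotone when $(z,0)$ is added. In either case the hypothesis applies to $z$, and
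$$0\ge\mathbb E\,\Phi^{\rm virt}\ge\mathbb E\,\Phi^{\rm true}+\sum_t\omega_tE_{0t}>0.$$
This is a contradiction. ∎

## 6 Transfer for Splitting Methods

Now consider $0\in A_1(z)+\dots+A_m(z)$. A *solution* is a tuple $(z,b_1,\dots,b_m)$ with $b_i\in A_i(z)$ and $\sum_ib_i=0$. A *fixed-step splitting method* is as in Definition 2.1, except that step $t$ is made on a prescribed operator $A_{i_t}$.

We consider guarantees, asserted for every solution, of the form
$$U(a,b)+V(p-z)\le\alpha\|z_0-z\|^2+\beta\sum_i\|b_i\|^2,\qquad\alpha,\beta>0.\tag{8}$$
Here $U$ is a positive semidefinite form in $a_1,\dots,a_T,b_1,\dots,b_m$, and $V$ is one in $p_1-z,\dots,p_T-z$. Typically $U$ measures stationarity, and $V$ measures the disagreement between the points.

**Theorem 6.1.** Suppose that a fixed-step splitting method satisfies (8) for all maximal monotone operators in every finite dimension, and let $\eta>0$. Let $A_i=F_i+N_{\mathcal D_i}$, where $F_i$ is monotone and $L_i$-Lipschitz. There is a first-order method that calls $F_{i_t}$ exactly $2\lfloor2\gamma_tL_{i_t}/\eta\rfloor+2$ times at step $t$, and produces $g_t\in A_{i_t}(p_t)$ such that, for every solution,
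$$U(g,b)+V(p-z)\le(1+\eta)^2\Big(\alpha\|z_0-z\|^2+\beta\sum_i\|b_i\|^2\Big).$$

The construction of Section 4 does not apply, because $\bar g_t$ would involve the unknown $b_i$. We keep the points exact, place the errors in the operator values, and feed them back into later steps. The certificate itself will show that this feedback is affordable.

*Proof.* Let $z_0=0$ and $k_t=\lfloor2\gamma_tL_{i_t}/\eta\rfloor+1$. Choose $0<\eta'<\eta$ with $k_t\ge2\gamma_tL_{i_t}/\eta'$ for all $t$. Let $\alpha',\beta'$ be $\alpha,\beta$ multiplied by $(1+\eta)^2/(1+\eta')^2>1$.

**An exact certificate.** For each $i$, take the monotonicity inequalities among $(z,b_i)$ and the pairs $(p_t,a_t)$ with $i_t=i$. As in Section 4, they imply (8). So Lemma 3.2 applies, with free vectors $z,b_1,\dots,b_{m-1},a_1,\dots,a_T$.

We can absorb its error term. Write $W=\|z\|^2+\sum_i\|b_i\|^2$. By Young's inequality, for a constant $M$ depending only on the method,
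$$\langle a_t-b_{i_t},p_t-z\rangle\le-\frac{\gamma_t}2\|a_t\|^2+M\Big(W+\sum_{s<t}\|a_s\|^2\Big).$$
Choose sufficiently large weights for $t=T,T-1,\dots,1$ in turn. This gives a nonnegative combination of the left sides that is at most $M'W-\sum_t\|a_t\|^2$, for some constant $M'$. Adding $\epsilon$ times this combination reduces the error term to at most $\epsilon(M'+1)W$. For small $\epsilon$, this is covered by replacing $\alpha,\beta$ with $\alpha',\beta'$.

Apply Lemma 3.3 to each operator separately, with index $0$ standing for $(z,b_i)$. For any sequence $x_1,\dots,x_T$, put
$$\bar x_t=\sum_{1\le s<t}\pi_{ts}x_s,\qquad \tilde x_t=x_t-\bar x_t.$$
The map $x\mapsto\tilde x$ is unit lower triangular, hence invertible. For all values of the free vectors, with $p_t=u_t-\gamma_ta_t$, we obtain
$$U(a,b)+V(p-z)+\sum_td_t\langle\tilde a_t-\pi_{t0}b_{i_t},\;\tilde p_t-\pi_{t0}z\rangle\le\alpha'\|z\|^2+\beta'\sum_i\|b_i\|^2.\tag{9}$$

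**A diagonal bound.** For a sequence $h$, let $S(h)=\sum_td_t\pi_{t0}\tilde h_t$. Define a positive semidefinite matrix $(\Psi_{st})$ by
$$\Psi(h):=U(h,0)+\frac{\|S(h)\|^2}{4\alpha'}=\sum_{s,t}\Psi_{st}\langle\tilde h_s,\tilde h_t\rangle .$$
Fix $t$ and a unit vector $\zeta$. In (9), take
$$b=0,\qquad \tilde a_t=\zeta,\qquad \tilde a_s=0\ \ (s\ne t),\qquad z=-\frac{d_t\pi_{t0}}{2\alpha'}\zeta.$$
Then $a_s=p_s=0$ for $1\le s<t$, and $\tilde p_t=-\gamma_t\zeta$. Dropping $V\ge0$ leaves
$$\Psi_{tt}\le\gamma_td_t.\tag{10}$$
In particular, row $t$ of $\Psi$ vanishes if $d_t=0$.

**The method.** At step $t$, compute $u_t$ from $a_1,\dots,a_{t-1}$, and set
$$v_t=\bar p_t+\frac2{\eta'd_t}\sum_{s<t}\Psi_{ts}\tilde h_s,\qquad B_t(p)=A_{i_t}(p)+\frac{p-u_t}{\gamma_t}+\bar h_t.$$
The second term of $v_t$ is omitted if $d_t=0$. Then compute
$$(p_t,\xi_t)=\mathrm{Cut}(B_t,v_t,\gamma_t/\eta',k_t),\qquad h_t=\bar h_t-\xi_t,\qquad a_t=\frac{u_t-p_t}{\gamma_t},\qquad g_t=a_t-h_t.$$
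Since $\xi_t\in B_t(p_t)$, we have $g_t\in A_{i_t}(p_t)$.

Inequality (1) reads $\langle\tilde h_t,p_t-v_t\rangle\ge(\gamma_t/\eta')\|\tilde h_t\|^2$. Multiplying by $d_t$, using (10) and summing gives
$$\sum_td_t\langle\tilde h_t,\tilde p_t\rangle\ge\frac1{\eta'}\sum_t\Big(\Psi_{tt}\|\tilde h_t\|^2+2\sum_{s<t}\Psi_{ts}\langle\tilde h_t,\tilde h_s\rangle\Big)=\frac{\Psi(h)}{\eta'}.$$

Insert $a=g+h$ into the sum in (9). The part containing $g$ and $b$ is nonnegative, by Lemma 3.3 and the monotonicity of each $A_i$. The part containing $h$ is at least
$$\frac{\Psi(h)}{\eta'}-\langle S(h),z\rangle\ge\frac{U(h,0)}{\eta'}-\eta'\alpha'\|z\|^2.$$
Since $U$ is positive semidefinite, $U(g,b)\le(1+\eta')\big(U(a,b)+U(h,0)/\eta'\big)$. Therefore
$$\frac{U(g,b)}{1+\eta'}+V(p-z)\le(1+\eta')\alpha'\|z\|^2+\beta'\sum_i\|b_i\|^2.$$
Multiplying by $1+\eta'$ proves the theorem. ∎

**Corollary 6.2.** Let $\gamma>0$ and $N\ge1$. With at most $(2+4\gamma L_i)N$ calls to each $F_i$, one finds graph points $(p_i,g_i)$ of the $A_i$ such that, for every solution,
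$$\frac{\gamma^2}m\Big\|\sum_ig_i\Big\|^2+\sum_i\Big\|p_i-\frac1m\sum_jp_j\Big\|^2\le\frac4{N^2}\Big(m\|z_0-z\|^2+\gamma^2\sum_i\|b_i\|^2\Big).$$

*Proof.* For $u=(p_i+\gamma a_i)_i$ with $a_i\in A_i(p_i)$, let $G(u)$ be the reflection of $(p_i-\gamma a_i)_i$ across the diagonal subspace. The map $G$ is nonexpansive and fixes $u^*=(z+\gamma b_i)_i$.

Halpern's iteration $u^{j+1}=(u^0+(j+1)G(u^j))/(j+2)$, started at $u^0=(z_0)_i$, is a fixed-step splitting method. By [15],
$$\|u^{N-1}-G(u^{N-1})\|\le2\|u^0-u^*\|/N.$$
Squaring and dividing by four gives the claimed inequality for the pairs $(p_i,a_i)$ of the last round, without the factor $4$. Apply Theorem 6.1 with $\eta=1$. ∎

## 7 Following the Iterates Requires a Logarithm

The methods above need not stay close to the proximal iterates. We conclude by showing that this freedom is essential, even for unconstrained convex minimization.

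**Theorem 7.1.** There is an absolute constant $c>0$ with the following property. Let $T\ge1$ and $0<\epsilon\le cT^{-4}$. For every deterministic first-order method there is a convex $1$-smooth function, in dimension $\mathcal O(T\log(1/\epsilon))$ and with $\|z_0-z^*\|=1$, on which the method either

- makes at least $cT\log(1/\epsilon)$ gradient calls, or
- fails to approximate one of the first $T$ iterates of (PP), with $\gamma=1/2$, within distance $\epsilon$.

*Proof.* **The function.** Fix smooth functions $\varphi,\chi$ with values in $[0,1]$. Let $\varphi$ be supported in $(-1,1)$ and equal to $1$ near $0$. Let $\chi$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

Put $s_t=(1+1/4T)^{-t}$ and $\varphi_t(s)=\varphi(12T(s-s_t))$. For $1\le t\le T$ we have $s_t\ge e^{-1/4}$ and $s_{t-1}-s_t\ge1/6T$. Hence the supports of $\varphi_1,\dots,\varphi_T$ are disjoint and avoid $0$.

On $\mathbb R^K$ define
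$$\psi(x)=-c_1\,\chi(\|x\|^2)\Big(x_1+\sum_{j<K}x_jx_{j+1}\Big).$$
For a small absolute constant $c_1\le1/2$, the function $\psi$ and its first two derivatives have norm at most $1/8$, uniformly in $K$.

Let $U_1,\dots,U_T$ be matrices with $K$ columns each, with all $TK$ columns orthonormal in $\mathbb R^{2TK+T}$. With $r=c_2T^{-2}$, set
$$f(s,y)=\frac{s^2}{4T}+\frac{\|y\|^2}4+r^2\sum_t\varphi_t(s)\,\psi(U_t^\top y/r).$$
The Hessian of the last term has $yy$-block of norm at most $1/8$, mixed block $\mathcal O(rT)$, and $ss$-entry $\mathcal O(r^2T^2)$. For a small absolute constant $c_2$, the last two are at most $1/8T$. Thus $f$ is convex and $1$-smooth, with minimizer $0$. We start at $z_0=(1,0)$.

**The iterates.** Let $q=2c_1/5$. Let $P$ be the adjacency matrix of the path on $K$ vertices, and $\mathbf e_1$ the first basis vector. The vector
$$x^*=\sum_{j\ge0}q^{j+1}P^j\mathbf e_1$$
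has norm below $1$ and last coordinate at least $q^K$.We claim that the iterates are $z_t=(s_t,y_t)$ with $y_t=\frac45y_{t-1}+rU_tx^*$. Indeed, $U_t^\top y_{t-1}=0$, $\varphi_t'(s_t)=0$ and $\frac54x^*+\frac12\nabla\psi(x^*)=0$. Together these give $z_t+\frac12\nabla f(z_t)=z_{t-1}$.

**The adversary.** We choose the columns online. At the $j$-th query whose $s$-coordinate lies in the support of $\varphi_t$, for $j\le K$, choose column $j$ of $U_t$. Take it orthogonal to all columns chosen earlier and to all queries so far, including the current one. Then $U_t^\top y$ is supported on its first $j-1$ coordinates, so the value and gradient involve only columns already chosen.

If the method makes fewer than $TK$ calls, the last column of some $U_t$ is still unchosen. Choose all remaining columns orthogonal to the queries and to the $T$ outputs. The $t$-th output then has error at least $rq^K$.

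Finally, take the largest $K$ with $rq^K>\epsilon$. If $\epsilon\le r^2q^4$, then $q^{K-1}\le\sqrt\epsilon$, and so $K=\Theta(\log(1/\epsilon))$. ∎
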